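# Weak consolidation can destabilize an engram in coupled Heaviside neural fields with synaptic depression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural field model of systems consolidation proposed by Blum Moyse and Berry, an engram is a pattern of bumps reinforced by learning weights. Whether these weights make it stable was left open, because the available method only detects growing modes with real eigenvalues. We study the nonlinear problem for a Heaviside firing rate, a constant threshold, synaptic depression of strength $k$, and learning weights frozen at strength $\gamma$. The stability results hold for one field and for networks satisfying an explicit mixing condition. We find the exact threshold $k_0$ without learning and its larger limit $k_\infty$ under strong learning. The passage between them need not be monotone. When depression is slow and the two edges of a bump inhibit each other weakly, an engram with $k$ just below $k_0$ is stable, then unstable, then stable again as $\gamma$ increases. Stability is lost at $\log(1/\gamma)\sim B_*/\sqrt{k_0-k}$, with $B_*$ explicit. The instability consists of alternating bursts of the two edges, and no real eigenvalue reveals it.

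**Keywords:** bump attractors; systems consolidation; synaptic depression; piecewise smooth dynamics; nonlinear stability

## 1. Introduction

Consolidation is expected to make a memory more robust. Blum Moyse and Berry (2024) described it with three coupled neural fields, standing for the neocortex, the dentate gyrus and the CA regions. Replay strengthens the weights between the neurons of a bump pattern. In their stability analysis these weights help against contractions and have no effect on expansions. The effect on shifts stayed undecided, and the authors stressed that their method cannot establish stability.

The obstacle is an old one. Without depression, a Heaviside bump can be studied through its two edges (Amari, 1977). With depression, an advancing edge meets fresh synaptic resources and a retreating edge does not, so the dynamics has no linearization. Kilpatrick and Bressloff (2010) obtained sufficient conditions for instability from perturbations that keep a fixed sign at each edge. This forces the eigenvalues to be real. Their method has been extended to the plane (Bressloff and Kilpatrick, 2011), to two populations (Cihak and Kilpatrick, 2023) and to astrocytic transport (Palmer et al., 2026). The last two works state explicitly that oscillatory perturbations fall outside its assumptions.

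We show that these perturbations can reverse the conclusion about learning. Judged by real modes, learning always raises the amount of depression that an engram tolerates. In an explicit parameter range, however, weak learning lowers the true threshold, by an amount of order $1/\log^2(1/\gamma)$. The learned weights pull a displaced bump back, and this small pull ignites a large burst of the returning edge. The bump lands further away on the other side, and the process repeats. We also prove that real modes do give the exact threshold at both ends of consolidation, $\gamma=0$ and $\gamma\to\infty$.

Several ideas used here have precedents. Real eigenvectors are central to stability tests for planar piecewise linear systems (Iwatani and Hara, 2006), while stable linear pieces can combine into an unstable system in dimension three (Carmona et al., 2006). Bumps pinned by an input can slosh after a Hopf bifurcation when adaptation is linear (Ermentrout et al., 2014). The inverse square root in our onset law is a passage time through a bottleneck, as in Pomeau and Manneville (1980). The proofs below do not rely on these works.

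## 2. Overview of the model

We consider finitely many fields on the real line:

$$
\begin{aligned}
\partial_t u^j&=-u^j+\sum_l G_{jl}\,w*(q^lh^l)+\eta(x)\sum_l\Gamma_{jl}\int_I q^lh^l\,dy,\\
\partial_t q^j&=\frac{1-q^j}{\alpha}-\beta q^jh^j,\qquad h^j=\Theta(u^j-\theta).
\end{aligned}\tag{1}
$$

Here $\Theta$ is the Heaviside function, and $h^j$ may take any value in $[0,1]$ where $u^j=\theta$. The activity $u^j$ is bounded and continuous, and $0\le q^j\le1$. The stored pattern is $I=(-a,a)$. We write $x^\pm=\max(\pm x,0)$.

**Permanent weights.** The kernel $w$ is even, Lipschitz and integrable. With $J=w*1_I$, we assume

$$
J>J(a)>0\ \text{ on } I,\qquad J<J(a)\ \text{ outside }\bar I,\qquad -w(0)<w(2a)<0 .
$$

For the kernel $w(x)=(1-|x|/\sigma_w)e^{-|x|/\sigma_w}$ of Blum Moyse and Berry, this holds whenever $2a>\sigma_w$.

**Learning weights.** These are frozen, and $\eta=(J-J(a))^+$ is the continuity function of the original model. The matrix $\Gamma$ is nonnegative, and all its rows sum to $\gamma\ge0$.

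**Network.** The matrix $G$ is row stochastic and block diagonal, possibly with a single block. Let $\tau$ be the largest value of $\frac12\sum_l|G_{jl}-G_{j'l}|$ over $j,j'$ in a common block (the Dobrushin coefficient). A single field has $\tau=0$.

In the stability analysis of the original model, permanent weights between the two pattern locations are neglected. Each location then gives one block. After a factor 2 is absorbed into $w$, its rows are $(\frac12,0,\frac12)$, $(\frac12,\frac12,0)$ and $(\frac14,\frac14,\frac12)$. Thus $\tau=\frac12$ for the trisynaptic circuit.

**Parameters.** Set

$$
k=\alpha\beta,\qquad r=\frac1\alpha+\beta,\qquad \varepsilon=\frac{-w(2a)}{w(0)-w(2a)}\in(0,\tfrac12),\qquad \rho=\frac1{1+2a\gamma},\qquad\sigma=1-\rho .
$$

We treat $k,r>0$ as independent, so that $\alpha=(1+k)/r$. With $q_*=1/(1+k)$, we take $\theta=q_*J(a)$. The *engram* is the stationary state in which every field equals

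$$
U=q_*(J+2a\gamma\eta),\qquad Q=q_*\text{ on }I,\qquad Q=1\text{ elsewhere}.
$$

**Stability.** Let $D(t)=\max_j(\|u^j-U\|_\infty+\|q^j-Q\|_1)$.

- The engram is *stable* if there are $C,\mu>0$ such that every solution with $D(0)$ small enough satisfies $D(t)\le CD(0)e^{-\mu t}$. When $\gamma=0$, the distance at time $t$ is measured from a fixed translate of the engram, each block being shifted by $O(D(0))$.
- It is *unstable* if solutions with arbitrarily small $D(0)$ reach a fixed positive distance from it. When $\gamma=0$, we require this of the distance from all its translates.

## 3. Methods

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Edge variables.** Consider one field. Index its right edge by 1 and its left edge by 2. Let $s_0=q_*(w(0)-w(2a))$ and

$$
\psi_1=\frac{u(a,t)-\theta}{s_0},\qquad \psi_2=\frac{u(-a,t)-\theta}{s_0}.
$$

At an edge, $|U'|$ equals $s_0$ on the outside and $s_0/\rho$ on the inside. To first order, the outward displacement of edge $i$ is therefore

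$$
\xi_i=g(\psi_i),\qquad g(\psi)=\psi^+-\rho\psi^- .
$$

**Resources.** Write $q=q_*(1+kp)$ near an edge, and let $y$ be the outward coordinate. A path $\xi(t)$ determines

$$
\partial_tp=\begin{cases}-rp,&y<\xi(t),\\ (1-p)/\alpha,&y>\xi(t),\end{cases}
\qquad Y(t)=k\int_{-\infty}^{\xi(t)}p(y,t)\,dy\ \ge 0. \tag{2}
$$

Profiles $p$ take values in $[0,1]$ and vanish for very negative $y$.

**Lemma 1.** *For a locally Lipschitz path $\xi$, the function $Y$ is locally Lipschitz, and almost everywhere*

$$
\dot Y=k\nu\dot\xi-rY,\qquad 0\le\nu(t)\le1. \tag{3}
$$

1. *If $\xi$ is nondecreasing on $[t_0,t]$, one can take $\nu\ge1-e^{-(t-t_0)/\alpha}$. If also $p(y,t_0)=1$ for $y>\xi(t_0)$, one can take $\nu=1$.*
2. *If $p(\cdot,0)=1_{y>0}$ and $\xi\ge0$ at all times, one can take $k\nu\xi\ge Y$.*
3. *Two paths with the same initial profile satisfy*

$$
|Y-Y'|(t)\le k|\xi-\xi'|(t)+kr\int_0^te^{-(t-s)/\alpha}|\xi-\xi'|(s)\,ds. \tag{4}
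$$

**The edge system.** With $m_i=\xi_i+Y_i$ and a forcing $f=(f_1,f_2)$, this system is

$$
\dot\psi_i=-\psi_i+m_i-\varepsilon(m_1+m_2)+f_i. \tag{5}
$$

Its state is $(\psi,p_1,p_2)$, and we write $|f|=|f_1|+|f_2|$. By (4) it is well posed. On bounded time intervals, $(\psi,Y)$ depends on $f$ in a Lipschitz way, uniformly in the initial state. The system is also homogeneous: $\psi$, $f$ and $y$ may be multiplied by any positive number.

Put $S=\psi_1+\psi_2$, $\tilde Y_i=Y_i+\sigma\psi_i^-$ and $v_i=\dot\psi_i$. Then (5) gives

$$
v_i=\tilde Y_i-\varepsilon(S+\tilde Y_1+\tilde Y_2)+f_i,\qquad
\dot S=(1-2\varepsilon)(\tilde Y_1+\tilde Y_2)-2\varepsilon S+f_1+f_2. \tag{6}
$$

By (3), we always have $\dot Y_i\le kv_i^+-rY_i$.

**Return to the neural fields.** We use two properties of (5).

**(S)** For every $\mu_0>0$ there are $C,\mu>0$ with the following property. If $p_i(\cdot,0)=1_{y>0}$, $|\psi(0)|\le1$ and $|f|\le e^{-\mu_0t}$, then $|\psi(t)-(X,-X)|\le Ce^{-\mu t}$ for some $|X|\le C$, with $X=0$ when $\gamma>0$.

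**(U)** There are $\varkappa>0$ and an initial state, with $\psi(0)\neq0$ and step profiles $p_i=1_{y>y_i}$, such that every global solution from it with $|f(t)|\le\varkappa\sup_{s\le t}|\psi(s)|$ is unbounded.

**Lemma 2.** *If (S) holds and $\tau(1+k)^2<1$, the engram is stable. If (U) holds, then in any network there are solutions with arbitrarily small $D(0)$ along which $D$ reaches a fixed value $\delta_0>0$.*

Both lemmas are proved in Appendix A.

## 4. Results

Define

$$
k_0=\begin{cases}2r,& r\le\dfrac{2\varepsilon}{1-2\varepsilon},\\[3mm]
\dfrac{\big(\sqrt{(1-\varepsilon)r-\varepsilon}+\sqrt{\varepsilon(1-2\varepsilon)}\big)^2}{(1-\varepsilon)^2},&\text{otherwise},\end{cases}
\qquad
k_\infty=\frac{(\sqrt r+\sqrt\varepsilon)^2}{1-\varepsilon}.
$$

In the second case, also define the positive numbers

$$
\lambda_*=\frac{\sqrt{\varepsilon(1-2\varepsilon)((1-\varepsilon)r-\varepsilon)}-\varepsilon}{1-\varepsilon},\qquad
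B_*=\frac{\pi\lambda_*}{\sqrt{(1-\varepsilon)\lambda_*+\varepsilon}} .
$$

**Theorem 1 (weak learning).** *Fix $w,a,G,r$ with*

$$
\frac{2\varepsilon}{1-2\varepsilon}<r\le\frac1{18},\qquad \tau(1+k_0)^2<1. \tag{7}
$$

*For every $\delta\in(0,B_*)$ there are $k_1<k_0$ and $\gamma_1>0$ such that, for all $k\in(k_1,k_0)$ and $\gamma\in(0,\gamma_1]$, the engram is*

- *(a) stable if $\sqrt{k_0-k}\,\log(1/\gamma)\ge B_*+\delta$;*
- *(b) unstable if $\sqrt{k_0-k}\,\log(1/\gamma)\le B_*-\delta$.*

**Theorem 2 (the two ends of consolidation).** *Let $r>0$ be arbitrary. Then $k_0<k_\infty$. Assume $\tau(1+k)^2<1$ in the stability assertions.*

- *(a) If $k<k_0$, the engram is stable for $\gamma=0$ and for all sufficiently small $\gamma$. If $k>k_0$, it is unstable for $\gamma=0$.*
- *(b) If $k<k_\infty$, it is stable for all sufficiently large $\gamma$. If $k>k_\infty$, it is unstable for every $\gamma\ge0$.*

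Under (7), an engram with $k$ just below $k_0$ is therefore stable for small $\gamma$ and for large $\gamma$, but unstable throughout the window

$$
\exp\Big(-\frac{B_*-\delta}{\sqrt{k_0-k}}\Big)\le\gamma\le\gamma_1 .
$$

The upper end $\gamma_1$ does not depend on $k$.

The bound $r\le1/18$ holds whenever $k<k_0$ and $\alpha\ge20$. This includes the physiological range $20\le\alpha\le80$ quoted by Blum Moyse and Berry. It gives $k_0\le1/9$, so the trisynaptic circuit satisfies the network condition. For their kernel, the lower bound on $r$ holds for all sufficiently wide bumps. For instance, $2a=6\sigma_w$ and $r=0.05$ give $k_0\approx0.093$, $k_\infty\approx0.113$ and $B_*\approx0.19$.

### 4.1. Real modes

Suppose that $\psi_1>0>\psi_2$, that edge 1 advances into fresh resources, and that edge 2 retreats with $Y_2=0$. Then $\nu_1=1$, and $(\psi_1,\psi_2,Y_1)$ obeys a linear system. This is the shift case of Kilpatrick and Bressloff (2010).

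A mode $e^{st}$ has $m_1=(1+ks/(s+r))\psi_1$ and $\psi_2=-\varepsilon m_1/(s+1-(1-\varepsilon)\rho)$. It exists for $s>0$ exactly when $k=K_\rho(s)$, where

$$
K_\rho(s)=\frac{s+r}{s}\left[\frac{s+1}{1-\varepsilon+\dfrac{\varepsilon^2\rho}{s+1-(1-\varepsilon)\rho}}-1\right].
$$

This function decreases strictly with $\rho$, and

$$
K_1(s)=\frac{(s+r)(s+2\varepsilon)}{(1-\varepsilon)s+\varepsilon},\qquad K_0(s)=\frac{(s+r)(s+\varepsilon)}{(1-\varepsilon)s}.
$$

Elementary minimization gives $\inf_{s>0}K_1=k_0\le 2r$ and $\min_{s>0}K_0=k_\infty$. Hence $k_0<k_\infty$. When $r>2\varepsilon/(1-2\varepsilon)$, the minimum of $K_1$ is attained at $\lambda_*$.

Contraction modes never grow. A growing expansion mode satisfies $s+1=(1-2\varepsilon)(1+ks/(s+r))$, which requires $k>K_0(s)$. So for $k<k_0$ there is no growing real mode, whatever the value of $\gamma$.

**Proof of the instability assertions of Theorem 2.** In both cases $k>K_\rho(s_1)$ for some $s_1>0$. For $s>0$, the monic characteristic cubic of the linear system has the sign of $K_\rho(s)-k$. Its value at $0$ is $r\varepsilon\sigma\ge0$. It therefore has three real roots, exactly one of which, $s$, exceeds $s_1$.

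Start at the corresponding eigenvector with $\psi_1>0$, using $y_1=\xi_1-Y_1/k$ and $y_2=0$. Since $s$ is simple and dominant, a narrow cone around this vector is invariant for small $\varkappa$, and the component along it grows exponentially. In this cone $v_1>0>v_2$ and $\psi_1>0>\psi_2$. By Lemma 1 the linear equations remain valid. Hence (U) holds, and Lemma 2 settles the case $\gamma>0$.

When $\gamma=0$, the eigenvector satisfies $(s+2\varepsilon)S=(1-2\varepsilon)Y_1>0$. By (A.3), $S\ge c\delta_0$ at the first time that $D=\delta_0$. A translate within distance $\delta_0$ of the solution has shift $O(\delta_0)$, and its own value of $S$ is $O(\delta_0^2)$. For small $\delta_0$, the solution is thus at distance at least $c\delta_0$ from every translate. ∎

### 4.2. Beginning of consolidation

We prove the stability assertion of Theorem 2(a), and then Theorem 1(a). For $\ell\ge0$ set

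$$
\Lambda(\ell)=k(1-\varepsilon-\varepsilon\ell)^+-r,\qquad F(\ell)=1-2\varepsilon-(2\varepsilon+\Lambda(\ell))\ell,
$$

and let $\Delta(s)=(s+r)(s+2\varepsilon)-k((1-\varepsilon)s+\varepsilon)$. Substitution gives

$$
k\varepsilon F(\ell)=\Delta(\Lambda(\ell))\qquad\text{whenever }\Lambda(\ell)>-r. \tag{8}
$$

If $k<k_0$, then $\Delta>0$ on $[-\mu,\infty)$ for some $\mu\in(0,r)$. Define

$$
\Phi(\ell)=\exp\int_\ell^\infty\frac{(\Lambda+\mu)^+}{F},\qquad A=\sup_{\ell\ge0}(\Phi-\ell\Phi')<\infty,
$$

where the integrand is zero if $\Lambda\le-\mu$. Then $\Phi\ge1$, $\Phi'\le0$ and $\Phi\Lambda+\Phi'F\le-\mu\Phi$.

**Resources and width.** Let $b$ solve $\dot b=-2\varepsilon b+|f|$ with $b(0)=|S(0)|$. Put $L=S+b$ and $b_1=b+|f|$. Under the hypotheses of (S), $b_1$ decays exponentially. By (6), $L\ge0$ and

$$
(1-2\varepsilon)Y_i-2\varepsilon L\le\dot L\le\tilde Y_1+\tilde Y_2-2\varepsilon L+2|f|,
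$$

$$
\dot Y_i\le k\big((1-\varepsilon)Y_i-\varepsilon L\big)^+-rY_i+k(\sigma\psi_i^-+b_1).
$$

Let $\mathcal V_i=Y_i\Phi(L/Y_i)$, with $\mathcal V_i=0$ when $Y_i=0$. This is a Lipschitz function of $(Y_i,L)$, increasing in $Y_i$ and nonincreasing in $L$. Moreover $\mathcal V_i\ge Y_i$. The inequalities above give

$$
\dot{\mathcal V}_i\le Y_i(\Phi\Lambda+\Phi'F)+kA(\sigma\psi_i^-+b_1)\le-\mu\mathcal V_i+kA(\sigma\psi_i^-+b_1). \tag{9}
$$

For $\mathcal W=\mathcal V_1+\mathcal V_2+\mu L/2$ and $\mu'=\min(\mu/2,2\varepsilon)$, it follows that

$$
\dot{\mathcal W}\le-\mu'\mathcal W+CA\big(\sigma(\psi_1^-+\psi_2^-)+b_1\big). \tag{10}
$$

If $\gamma=0$, then $\mathcal W$ decays exponentially. So do $S$, $v_1$ and $v_2$, which proves (S).

**Position.** For $\gamma>0$, let $d=\psi_1-\psi_2$ and

$$
N=\max\big(d+\mathcal V_1/\mu,\ -d+\mathcal V_2/\mu,\ 6\mathcal W/\mu\big).
$$

If the first entry is maximal, then $d\ge5\mathcal V_1/\mu+3L$. Hence $d\ge5N/6$, $\psi_1^-\le b/2$ and $\psi_2^-\ge d/3$. Equation (6) gives $\dot d\le Y_1-\sigma d/3+b_1$. Together with (9), this yields $\dot N\le-\sigma N/4+C'b_1$, where $C'$ may depend on $A$ and $\mu$. The second entry is symmetric.

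If the third entry is maximal, we use $\psi_1^-+\psi_2^-\le N/2+b$ in (10) to obtain

$$
\dot N\le(-\mu'+CA\sigma/\mu)N+C'b_1 .
$$

Since $|\psi|\le C(N+b)$, property (S) holds whenever

$$
\sigma A\le c\mu\mu'. \tag{11}
$$

By Lemma 2, this completes the proof of Theorem 2(a). ∎

**Proof of Theorem 1(a).** At $k=k_0$, the quadratic $\Delta$ has the double root $\lambda_*$. For $k$ slightly below $k_0$, write

$$
\Delta(s)=(s-\lambda)^2+\omega^2,\qquad 2\lambda=(1-\varepsilon)k-r-2\varepsilon,\qquad\lambda^2+\omega^2=\varepsilon(2r-k), \tag{12}
$$

with $\omega>0$. As $k\uparrow k_0$, we have $\lambda\to\lambda_*$ and $\omega^2\sim((1-\varepsilon)\lambda_*+\varepsilon)(k_0-k)$. Any fixed $\mu\in(0,r)$ is now admissible. By (8),

$$
\log\Phi(0)=\int_{-\mu}^{\Lambda(0)}\frac{s+\mu}{(s-\lambda)^2+\omega^2}\,ds\le\frac{\pi(\lambda+\mu)}{\omega}+C\log\frac1\omega,
$$

and $A\le C\Phi(0)/\omega^2$. Choose $\mu$ small and then $k$ close to $k_0$. Then $\sqrt{k_0-k}\,\log A\le B_*+\delta/2$. Since $\sigma\le2a\gamma$, the hypothesis of (a) implies (11) once $k_1$ is close enough to $k_0$. ∎

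### 4.3. The unstable window

We now prove Theorem 1(b). In this subsection, $o(1)$ refers to the limit $k\uparrow k_0$, $\sigma\to0$. The constants $c,C$ do not depend on $k$, $\sigma$ or the initial state.

The hypothesis of (b) keeps $\omega\log(1/\sigma)$ below $\pi\lambda_*$ by a fixed margin. We can thus fix $\delta'>0$ such that

$$
T_2=\frac{1+\delta'}{\lambda}\log\frac1\sigma\qquad\text{satisfies}\qquad\omega T_2\le\pi-2\delta'. \tag{13}
$$

Let $\Sigma$ be the set of states, with arbitrary profiles, for which

$$
X:=-\psi_2>0,\qquad \sigma^{1/2}X\le S\le\sigma^{-1/2}X,\qquad Y_1\le\varepsilon S,\qquad Y_2\le\sigma X .
$$

Such a bump is displaced to the right, and both its edges are retreating.

**Lemma 3.** *Under the hypotheses of Theorem 1(b), for $(k,\sigma)$ close enough to $(k_0,0)$, there is $T=T(k,\sigma)$ such that every solution with $f=0$ starting in $\Sigma$ reaches, by time $T$, a state with*

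$$
X':=-\psi_1\ge4X,\qquad 2\sigma^{1/2}X'\le S\le\tfrac12\sigma^{-1/2}X',\qquad Y_2\le\tfrac12\varepsilon S,\qquad Y_1\le\tfrac12\sigma X' .
$$

**Proof.** By (6), $\dot S\ge-2\varepsilon S$, so $S$ stays positive. We follow the solution through five phases.

**Retreat.** Let $X_0,S_0$ be the initial values. Initially $v_2\le(2\sigma-\varepsilon\sigma^{1/2})X_0<0$. Let $[0,t_1)$ be the maximal interval on which $v_2<0$. There $X$ increases, $\psi_1=S+X>0$, and $Y_2\le\sigma X_0e^{-rt}$.

As long as $(1-\varepsilon)Y_1\le\varepsilon S$, we have $v_1\le0$ and $\dot Y_1\le-rY_1$. Since $r>2\varepsilon$, this condition persists, and $Y_1\le\varepsilon Se^{-(r-2\varepsilon)t}$.

The condition $v_2<0$ reads $(1-\varepsilon)\tilde Y_2<\varepsilon(S+Y_1)$. It gives $\dot S\le-\varepsilon S+Y_1$, and hence $S\le CS_0e^{-\varepsilon t}$. It also gives $\sigma X_0\le CS$ and $|v_2|\le CS$. Therefore $t_1\le C\log(1/\sigma)$ and $X_0\le X(t_1)\le X_0+CS_0$.

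At $t_1$ we have $v_2=0$, so

$$
\varepsilon S_0e^{-2\varepsilon t_1}\le\varepsilon S(t_1)\le2\sigma X(t_1)\le C\sigma^{1/2}S_0 .
$$

Thus $t_1\ge c\log(1/\sigma)$, and $Y_1+Y_2\le\sigma^{1+c}X$ at that time.

**Turn.** Restart time at $t_1$, and rescale so that $\psi_2(0)=-1/\sigma$. Then

$$
v_2(0)=0,\qquad Y_1(0)+Y_2(0)\le\sigma^c,\qquad S(0)\le C,\qquad v_1(0)=-1+o(1).
$$

The derivatives of $S$, $Y_i$ and $\tilde Y_i$ are bounded by $C(S+\tilde Y_1+\tilde Y_2)$. On a small fixed interval $[0,t_0]$, we therefore have $\psi_1>0$, $v_1\le-\frac12$ and $|v_2|+Y_2\le Ct_0+o(1)$. Since $\dot Y_1\le0$ there,

$$
\dot v_2=(1-\varepsilon)\dot{\tilde Y}_2-\varepsilon(v_1+v_2)-\varepsilon\dot Y_1\ge\varepsilon/4 .
$$

Let $t_*\in[t_0,T_2]$ be maximal such that $v_2>0>v_1$ on $(0,t_*)$. We shall show that $t_*=T_2$. On $[0,t_*]$, write $Y=Y_2$ and $\nu=\nu_2$, and set

$$
V=(1-\varepsilon)(Y+1)-\varepsilon S,\qquad Z=V-\frac{\lambda+r}{k}Y,\qquad E(t)=Y_1(0)+\sigma(1+t)\sup_{s\le t}(|v_1|+|v_2|).
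$$

Then $\tilde Y_1\le E$ and $|\tilde Y_2-Y-1|\le E$. Equations (3) and (6) become

$$
\begin{aligned}
v_2&=V+O(E),& v_1&=-\varepsilon(S+Y+1)+O(E),\\
\dot Y&=k\nu V-rY+O(E),&\dot S&=2V-Y-1+O(E).
\end{aligned}\tag{14}
$$

Using (12), we obtain

$$
\begin{aligned}
\dot Z&=\lambda Z-\frac{\omega^2}{k}Y+\varepsilon-(\lambda+2\varepsilon)(1-\nu)V+O(E),\\
\dot Y&=\lambda Y+kZ-k(1-\nu)V+O(E).
\end{aligned}\tag{15}
$$

The initial values are $O(\sigma^c)$, and $0\le1-\nu\le e^{-t/\alpha}$ by Lemma 1.

The linear part of (15) with $\nu=1$ has a propagator of norm at most $C(1+t)e^{\lambda t}$. By (14), $E\le C\sigma^c+C\sigma(1+t)\sup_{s\le t}(1+|Z|+Y)$. Let $M(t)$ be the supremum over $s\le t$ of $(|Z|+Y)e^{-\lambda s}/(1+s)$. Since $\sigma T_2^3\to0$, variation of constants gives

$$
M(t)\le C+C\int_0^t(1+s)e^{-s/\alpha}M(s)\,ds+o(1)M(t).
$$

By Gronwall's inequality, on $[0,t_*]$,

$$
|Z|+Y\le C(1+t)e^{\lambda t},\qquad E\le\sigma^ce^{\lambda t}. \tag{16}
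$$

**Ignition.** The returning edge first crosses partly depleted tissue. We show that this does not stop it.

Fix $T_1\ge1$ and consider $t\le\min(T_1,t_*)$. Here $V\ge-o(1)$. Dropping the negative terms in (15) gives, in turn,

$$
Z\le\varepsilon te^{\lambda t}+o(1),\qquad Y\le\tfrac12k\varepsilon t^2e^{\lambda t}+o(1).
$$

Hence $(\lambda+2\varepsilon)(1-\nu)V\le\varepsilon\phi(t)+o(1)$, where

$$
\phi(t)=(\lambda+2\varepsilon)\Big(t+\frac{\lambda+r}2t^2\Big)e^{-(1/\alpha-\lambda)t}.
$$

The formula for $\lambda_*$ gives $\lambda_*+\varepsilon\le\sqrt{\varepsilon(r-\varepsilon)}\le r/2$. With $l=\lambda_*/r$, it follows that $\lambda_*+2\varepsilon\le(1-l)r$ and $l\le(\sqrt2-1)/2<0.21$. Moreover $k\le2r\le1/9$, so $1/\alpha\ge0.9r$. Maximizing the two terms of $\phi$ separately, we get

$$
\sup_t\phi\le\frac{1-l}{e\,(0.9-l)}+\frac{2(1-l^2)}{e^2(0.9-l)^2}+o(1)<0.97 .
$$

Indeed, both fractions increase with $l$, and their sum at $l=0.21$ is below $0.965$.

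Therefore $\dot Z\ge\lambda Z+0.03\varepsilon-o(1)$, and

$$
e^{-\lambda t}Z\ge0.03\,\varepsilon\,\frac{1-e^{-\lambda t}}{\lambda}-o(1). \tag{17}
$$

By (14), both $v_2$ and $-v_1$ are bounded away from zero on $[t_0,\min(T_1,t_*)]$. So $t_*>T_1$.

**Amplification.** Put $\zeta=e^{-\lambda t}(Z+\mathrm i\omega Y/k)$. By (15) and (16),

$$
|\dot\zeta-\mathrm i\omega\zeta|\le C\big(e^{-\lambda t}+(1+t)e^{-t/\alpha}+\sigma^c\big).
$$

By (17), $\operatorname{Re}\zeta(T_1)\ge c$, with $c$ independent of $T_1$. Also $\operatorname{Im}\zeta(T_1)=o(1)$. Choose $T_1$ large, and then $(k,\sigma)$ close to $(k_0,0)$. Integration gives

$$
|\zeta|\ge c,\qquad|\arg\zeta-\omega t|\le\delta'\qquad\text{on }[T_1,t_*]. \tag{18}
$$

Since $-CE\le V\le Y+1$, we have $|Z|\le C(Y+1+E)$. Thus (16) and (18) imply $Y+1\ge ce^{\lambda t}$. By (14), $v_1\le-ce^{\lambda t}$, so $v_1$ cannot vanish at $t_*$.

If $v_2(t_*)=0$, then $Z=-(\lambda+r)Y/k+O(E)$ at that time. This forces $\arg\zeta=\pi+o(1)$ modulo $2\pi$, contradicting (13) and (18). Hence $t_*=T_2$.

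Now $e^{\lambda T_2}=\sigma^{-1-\delta'}$, whereas $0<\psi_1(0)\le C/\sigma$. Integrating the bounds on $v_1$, and using $\dot S\ge(1-2\varepsilon)Y-2\varepsilon S$ and (16), we find

$$
c\,\sigma^{-1-\delta'}\le X'(T_2),\ S(T_2)\le CT_2\,\sigma^{-1-\delta'}. \tag{19}
$$

The bump is now displaced to the left.

**Arrest.** Continue from $T_2$ as long as $v_1<0$ and $\ell:=S/Y_2<2/\varepsilon$. On this interval $X'$ increases, $\psi_2=S+X'>0$, and $Y_1\le1$. Equation (6) gives

$$
\dot Y_2\le\Lambda(\ell)Y_2,\qquad \frac{\dot S}{S}\ge\frac{1-2\varepsilon}{\ell}-2\varepsilon,\qquad\text{hence}\qquad\dot\ell\ge F(\ell).
$$

By (8), (12) and $r>2\varepsilon$, we have $F\ge c\omega^2$ everywhere. The interval thus has length at most $C/\omega^2$.

Let $\ell_1=(1-2\varepsilon)/(2\varepsilon+\lambda_*/2)$. While $\ell\le\ell_1$, we have $\dot S\ge\lambda_*S/2$. At $k=k_0$ the only zero of $F$ is $(1-2\varepsilon)/(2\varepsilon+\lambda_*)<\ell_1$. So $F\ge c$ beyond $\ell_1$, and the time spent there is at most $C$. Consequently

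$$
S(t)\ge cS(s)e^{\lambda_*(t-s)/2}\qquad\text{for }T_2\le s\le t .
$$

Next, $\dot X'\le\varepsilon(S+Y_2)$ and $(1-2\varepsilon)Y_2\le\dot S+2\varepsilon S$. Integrating and using (19) gives $X'\le CT_2S$. Hence $\tilde Y_1\le1+\sigma X'=o(S)$.

By (6), it follows that $-v_1\ge\varepsilon(S/2+Y_2)$ and $\dot S\le Y_2\le\dot X'/\varepsilon$. The first inequality shows that the interval ends with $\ell=2/\varepsilon$. The second, with (19), gives $S\le CT_2X'$.

At the final time we thus have $Y_2=\varepsilon S/2$, $Y_1\le1$, $X'\ge c\sigma^{-1-\delta'}$ and $(CT_2)^{-1}\le S/X'\le CT_2$. In the present units $X_0\le1/\sigma$. All four conclusions follow for small $\sigma$. ∎

**Proof of Theorem 1(b).** Fix $k$ and $\sigma$ as in Lemma 3. The state with $\psi=(2,-1)$ and $p_i=1_{y>\xi_i}$ lies in $\Sigma$. We verify (U) from this state.

By (3) and (5), there is $C_1=C_1(k,\sigma)$ such that solutions starting in $\Sigma$ satisfy $|\psi|\le C_1(X+\sup|f|)$ for a time $T$. Suppose that at time $t_n$ the state lies in $\Sigma$ or its mirror image, with displacement $X_n$, and that $|\psi|\le2C_1X_n$ up to that time. For small $\varkappa$, the same bound holds on $[t_n,t_n+T]$.

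On this interval, $(\psi,Y)$ differs by at most $C_2(k,\sigma)\varkappa X_n$ from the unforced solution with the same state at $t_n$. Every conclusion of Lemma 3 has a factor 2 to spare. For small $\varkappa$, the forced solution therefore reaches the opposite copy of $\Sigma$ with $X_{n+1}\ge2X_n$. By induction it is unbounded, and Lemma 2 applies. ∎

### 4.4. End of consolidation

It remains to prove the stability assertion of Theorem 2(b). Let $k<k_\infty$.

First consider the edge system with $\rho=0$ and initial profiles $1_{y>0}$. Then $\xi_i=\psi_i^+$ and $m_i\ge0$. Fix an edge, drop its index, and put $z=Y/\xi\in[0,k]$ where $\xi>0$. There, (5) and Lemma 1 give

$$
\dot\xi\le((1-\varepsilon)z-\varepsilon)\xi+|f|,\qquad \dot Y-z\dot\xi\le(k-z)(\dot\xi)^+-rz\xi .
$$

For $\kappa>0$, let $\mathcal V=\xi e^{\kappa z}$, extended by zero where $\xi=0$. Then

$$
\dot{\mathcal V}\le\big[(1-\varepsilon)z-\varepsilon+\kappa\Psi(z)\big]\mathcal V+C|f|,\qquad\Psi(z)=(k-z)((1-\varepsilon)z-\varepsilon)^+-rz .
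$$

If $s=(1-\varepsilon)z-\varepsilon>0$, then $\Psi(z)=s(k-K_0(s))<0$. So $\Psi<0$ on $(0,k]$. For large $\kappa$, the bracket is at most $-\varepsilon/2$ on $[0,k]$.

This controls both $m_i$, and then $\psi$ through (5). Write $\|x\|_\mu=\sup_{t\le T}e^{\mu t}|x(t)|$. Uniformly in $T$ and in $0<\mu\le\frac14\min(\varepsilon,1/\alpha)$, we obtain

$$
\|\psi\|_\mu\le C(|\psi(0)|+\|f\|_\mu). \tag{20}
$$

For $\rho>0$ we have $|g(\psi)-\psi^+|\le\rho|\psi|$. By (4), a solution of the edge system also solves the system with $\rho=0$, with an additional forcing of norm at most $C\rho\|\psi\|_\mu$. For small $\rho$, this term is absorbed in the left side of (20). Thus (S) holds for all large $\gamma$, and Lemma 2 applies. ∎

## 5. Discussion

**Summary.** Under the mixing condition, strong learning raises the tolerated depression from $k_0$ to $k_\infty$, and no amount of learning raises it further. Under (7), weak learning has the opposite effect. A bump with $k$ near $k_0$ is stable but excitable: it can amplify a push by a factor of about $\exp(B_*/\sqrt{k_0-k})$. Learning supplies a push proportional to $\gamma$ times the displacement. To exponential order, the engram becomes unstable when the product of $\gamma$ and this factor exceeds one.

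The bump width simulated by Blum Moyse and Berry gives $\varepsilon\approx0.057$, which lies outside (7). Theorem 2 does apply to that width. With $\alpha=20$, it shows that the critical value of $\alpha\beta$ in the trisynaptic circuit is $1/9$ without learning and tends to about $0.25$ under strong learning.

**Future directions.** We have not located the value of $\gamma$ at which stability returns, nor followed the growing oscillation beyond a neighbourhood of the engram. Our weights are frozen and equally strong in total in every field, whereas the neocortex and the hippocampus learn at different speeds in the original model. Ongoing plasticity, spike frequency adaptation, activity-dependent depletion and smooth firing rates also lie outside the theorems. A natural next question is whether a memory that crosses the unstable window during replay is lost or only displaced.

## Appendix A. Supplementary text

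### A.1. Proof of Lemma 1

The profile $p$ is Lipschitz in time, uniformly in $y$. During a short time $s$, the edge sweeps a set of measure $O(s)$. Hence

$$
Y(t+s)-Y(t)=k\int_{\xi(t)}^{\xi(t+s)}p(y,t)\,dy-rsY(t)+O(s^2).
$$

This proves (3). Where $\dot\xi\ne0$, the number $\nu$ is the limit of the means of $p(\cdot,t)$ between $\xi(t)$ and $\xi(t+s)$. Elsewhere we take $\nu=1$.

In case 1, all points beyond $\xi(t)$ have been silent since $t_0$, so $1-p$ has decayed there by the factor $e^{-(t-t_0)/\alpha}$.

For the other two claims, write (2) as $\alpha\partial_tp=1-p-(1+kp)1_{y<\xi}$. In case 2, comparison shows that $p(\cdot,t)$ is nondecreasing and vanishes for $y<0$. Both one-sided limits at $\xi$ are therefore at least its mean $Y/(k\xi)$ over $[0,\xi]$.

Finally, subtracting the equations for two paths gives $\|p-p'\|_1\le r\int_0^te^{-(t-s)/\alpha}|\xi-\xi'|\,ds$. Since $|Y-Y'|\le k|\xi-\xi'|+k\|p-p'\|_1$, we obtain (4). ∎

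### A.2. Reduction to the edges

All model parameters are now fixed. We suppress field indices, and norms include a maximum over the fields. Let $\varphi=u-U$, $n=qh-q_*1_I$, $D^*(t)=\sup_{s\le t}D(s)$ and $\mu_0=\frac12\min(1,1/\alpha)$. Then

$$
\partial_t\varphi=-\varphi+G(w*n)+\eta\,\Gamma\!\int_In .
$$

Two resource fields driven by $h$ and $\hat h$ satisfy

$$
\|q-\hat q\|_1(t)\le e^{-t/\alpha}\|q-\hat q\|_1(0)+\beta\int_0^te^{-(t-s)/\alpha}\|h-\hat h\|_1\,ds. \tag{A.1}
$$

Taking $(\hat q,\hat h)=(Q,1_I)$ and using the equation for $\varphi$ gives

$$
D(t)\le CD(0)e^{-\mu_0t}+C\int_0^te^{-\mu_0(t-s)}\|h-1_I\|_1\,ds. \tag{A.2}
$$

Our assumptions imply $|U(x)-\theta|\ge c\min(\operatorname{dist}(x,\{\pm a\}),1)$. While $D$ is small, $h$ thus differs from $1_I$ only within distance $CD$ of the edges. By (A.2) and Gronwall's inequality, $D^*(T)\le C_TD(0)$ for each $T$ and all sufficiently small $D(0)$.

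The function $\varphi(\cdot,t)-e^{-t}\varphi(\cdot,0)$ has Lipschitz constant at most $CD^*(t)$. If $\varphi(\cdot,0)$ also has a small Lipschitz constant, there is exactly one threshold crossing near each edge. It depends on $\varphi$ in a Lipschitz way in the supremum norm. Picard iteration then gives a unique solution for as long as $D$ stays small. The estimates below apply to every solution.

We distinguish two kinds of initial data.

- For *general data*, set $p_i(\cdot,0)=1_{y>0}$ and $\delta_1=D(0)$.
- For *prepared data*, $\varphi(\cdot,0)$ is constant on a fixed neighbourhood of each edge. Also $q(\cdot,0)$ equals $q_*$ on $(-a-y_2,a+y_1)$ and 1 elsewhere, with $|y_i|\le CD(0)$. Set $p_i(\cdot,0)=1_{y>y_i}$ and $\delta_1=0$.

Put $\mathcal R(t)=\delta_1e^{-\mu_0t}+D^*(t)^2$. Since $J'$ is Lipschitz, for $|y|\le CD^*$ we have

$$
u(a+y,t)-\theta=s_0\big(\psi_1-g^{-1}(y)\big)+O(\mathcal R),
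$$

and similarly at the left edge. Thus $\|h-\hat h\|_1\le C\mathcal R$, where $\hat h$ is the indicator of $(-a-\xi_2,a+\xi_1)$.

Let $\hat q$ be driven by $\hat h$, starting from $Q$ for general data and from $q(\cdot,0)$ for prepared data. By (A.1), $\|q-\hat q\|_1\le C\mathcal R$. Near edge $i$ we have exactly $\hat q=q_*(1+kp_i)$.

The function $\hat q\hat h-q_*1_I$ is supported within distance $CD^*$ of the edges. Its $L^1$ norm is $O(D^*)$, and its integral near edge $i$ is $q_*m_i$. Since $w$ is Lipschitz and $\eta(\pm a)=0$, evaluating the equation for $\varphi$ at $\pm a$ gives

$$
\dot\psi_i^j=-\psi_i^j+\sum_lG_{jl}\big(m_i^l-\varepsilon(m_1^l+m_2^l)\big)+f_i^j,\qquad|f|\le C\mathcal R .
$$

The constant does not depend on time, provided $D^*$ stays small. We call this the network edge system.

### A.3. Proof of Lemma 2

**Synchronization.** Consider the network edge system with profiles $1_{y>0}$ and exponentially decaying forcing. Let $\Omega(t)$ be the largest difference $|\psi_i^j-\psi_i^{j'}|$ within a block. By (4) and the definition of $\tau$, for small $\mu>0$,

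$$
\|\Omega\|_\mu\le\Omega(0)+\frac{\tau}{1-\mu}\Big(1+k+\frac{kr}{1/\alpha-\mu}\Big)\|\Omega\|_\mu+C\|f\|_\mu .
$$

At $\mu=0$ the coefficient of $\|\Omega\|_\mu$ is $\tau(1+k)^2<1$. So $\Omega$ decays exponentially. Each field then solves (5) with exponentially decaying forcing. Hence (S) extends to the network, with a common $X$ in each block.

**Stability.** Take general data with $D(0)$ small, and fix $T$. On $[0,T]$, split $f$ into a part bounded by $CD(0)e^{-\mu_0t}$ and a part bounded by $C_TD(0)^2$. Apply (S) and homogeneity to the solution forced by the first part. Lipschitz dependence on the forcing controls the second. This gives

$$
\|h-1_{I+X}\|_1\le CD(0)e^{-\mu t}+C_TD(0)^2,\qquad|X|\le CD(0),
$$

where $C$ and $\mu$ do not depend on $T$, and $X=0$ if $\gamma>0$.

Apply (A.2) around the corresponding translate. The distance from it at time $T$ is at most $CD(0)e^{-cT}+C_TD(0)^2$. This is below $D(0)/2$ if $T$ is large and then $D(0)$ is small. Iteration gives exponential decay. When $\gamma=0$, the successive shifts decrease geometrically and sum to $O(D(0))$.

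**Instability.** A solution for one field, copied into every field, solves (1). So it suffices to treat one field.

Rescale the state in (U) by an arbitrarily small factor. Realize it by prepared data, using fixed Lipschitz cutoffs for $\varphi(\cdot,0)$. Then $D(0)\le C|\psi(0)|$. Since $\|h-1_I\|_1\le C|\psi|+C(D^*)^2$, estimate (A.2) gives

$$
D^*(t)\le C\sup_{s\le t}|\psi(s)| \tag{A.3}
$$

while $D^*\le\delta_0$, for $\delta_0$ small. Hence $|f|\le C(D^*)^2\le C\delta_0\sup_{s\le t}|\psi(s)|$.

Choose $\delta_0$ with $C\delta_0\le\varkappa$. If $D$ never reached $\delta_0$, the solution would be global and (U) would make $\psi$ unbounded. This contradicts $|\psi|\le CD$. ∎
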